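# Approximating the Distance to a Decentralized Fixed Mode Is NP-Hard

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang and Davison reduced decentralized stabilizability to a test for fixed modes, and this test can be carried out efficiently. Since plant data are inexact, Vaz and Davison proposed in 1988 to measure the distance from a plant to the nearest plant with a fixed mode. Their formula has one term for each subset of the stations, which has led to a search for tractable bounds and substitutes.

We show that for every fixed $\epsilon>0$, it is NP-hard to decide whether a plant with data of norm at most one is within $\epsilon$ of having a fixed mode at the origin, or at distance at least $1/36$ from having any fixed mode. This holds for banks of integrators under block diagonal control. For scalar stations, no polynomial-time algorithm estimates the distance to within any fixed power, even with a further exponential factor, unless P = NP.

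We then give an algorithm for arbitrary information structures. It applies when the state matrix, shifted by any frequency, has at most $k$ singular values below $\gamma$. For fixed $k$, it decides in polynomial time whether the distance is above or below a threshold, up to a factor polynomial in the dimension and $1/\gamma$.

## I. Introduction

We study how far a plant is from one that cannot be stabilized under a given information structure. All plants and controllers are finite-dimensional, linear and time-invariant.

Wang and Davison [1] showed that a stabilizing block diagonal controller exists exactly when every *fixed mode*, meaning every mode that no static gain of that structure can move, is stable. Alavian and Rotkowitz [2] gave a complete constructive proof for arbitrary sparsity patterns. The condition is easy to check, since a random admissible gain almost surely moves every mode that is not fixed. At a given rational frequency there is also a deterministic polynomial-time test, by linear matroid intersection [3].

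A plant may pass this test and still be so close to one that fails it that no controller tolerates the modeling error. Vaz and Davison [4] therefore introduced the distance to the set of plants with a fixed mode. It is called the *decentralized assignability measure*, or *fixed mode radius*, and a version for real perturbations appears in [5]. Its centralized counterpart, the distance to uncontrollability, can be estimated efficiently [6].

The decentralized formula involves exponentially many subsets. Alavian and Rotkowitz addressed this with a computable substitute [7] and with lower bounds from polynomial optimization [8]. Since one can efficiently tell whether the distance is zero, it is natural to expect that one can also tell whether it is small.

We prove that one cannot, unless P = NP. With multivariable stations, no efficient algorithm separates distance at most $\epsilon$ from distance at least $1/36$, however small the constant $\epsilon$ is. This excludes every efficiently computable measure that tends to zero exactly when the distance does, uniformly in the dimension. We also exclude estimates that lose any fixed power and any exponential factor, and this second statement holds for scalar stations.

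We know of no earlier hardness result for this distance. Blondel and Tsitsiklis [9] proved NP-hardness of decentralized static stabilization with bounded gains, which concerns a restricted class of controllers. Hardt and Moitra [10] proved conditional hardness for a relative of matroid intersection, in which the number of vectors in a subspace is relaxed. Here the counting stays exact and the vectors are perturbed.

Our proof rests on the 2-to-1 Games Theorem [11], [12]. Its first half uses the method of Dinur, Mossel and Regev [13], who build graphs from Markov chains on pairs of symbols, with the composition of [14] and a bound of Mossel [15]. The graph problem was suggested by Svensson's work on feedback vertex sets [16]. The new ingredients are the particular Markov chain and the encoding of that problem in singular values.

Section II defines the distance, and Section III states the two results from complexity theory that we use. Section IV proves the main result. Section V gives the algorithm and an example, and Section VI concludes.

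## II. Preliminaries

All norms are spectral norms, $\mathrm{Id}$ is an identity matrix, and $[R]=\{1,\dots,R\}$. The $j$th largest singular value is $\sigma_j$, taken to be zero if $j$ exceeds either dimension of the matrix.

A plant $P=(A,B,C,D)$ has $n$ states, $n_u$ inputs and $n_y$ outputs, and we set $N=n+n_u+n_y$. Let
$$M(\lambda)=\begin{bmatrix}A-\lambda\,\mathrm{Id}&B\\C&D\end{bmatrix}.$$
The plant is *normalized* if $\|M(0)\|\le1$. Plants given to an algorithm have rational entries.

An information structure $\mathcal S$ is a set of admissible pairs $(i,j)$, each allowing input $i$ to use output $j$. It is *block diagonal* if the inputs and outputs are divided among *stations*, and a pair is admissible exactly when both members belong to the same station. A *scalar* station has one input and one output.

**Definition 1.** A *fixed mode* is a closed-loop eigenvalue common to all well-posed static gains supported on $\mathcal S$. The distance $d=d(P,\mathcal S)$ is the least norm of a complex perturbation of $M(0)$ that produces a plant with a fixed mode. We write $d_+$ when that mode must lie in the closed right half-plane, so that $d\le d_+$.

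A *cut* is a set $I$ of inputs together with a set $J$ of outputs, such that $i\in I$ or $j\in J$ for each admissible $(i,j)$. Its matrix is
$$M_{I,J}(\lambda)=\begin{bmatrix}A-\lambda\,\mathrm{Id}&B_I\\C_J&D_{JI}\end{bmatrix}.$$
The following is the formula of [4], written for an arbitrary structure.

**Lemma 2.** *A number $\lambda$ is a fixed mode if and only if $\operatorname{rank}M_{I,J}(\lambda)<n$ for some cut. Consequently,*
$$d=\min_{\lambda\in\mathbb C}\ \min_{\text{cuts }(I,J)}\sigma_n\big(M_{I,J}(\lambda)\big), \tag{1}$$
*and $d_+$ is the same minimum over $\Re\lambda\ge0$.*

*Proof.* For block diagonal structures, the rank test is that of [17], with feedthrough treated in [18]. In general, make each admissible pair a scalar station. This only repeats rows and columns, which does not change rank. Formula (1) follows from the Eckart–Young theorem. ∎

For a block diagonal structure, a cut contains all the inputs or all the outputs of each station. Deleting rows or columns cannot increase $\sigma_n$. It therefore suffices to consider, for each set $T$ of stations, the inputs of $T$ and the outputs of its complement. We denote the corresponding matrix by $M_T(\lambda)$.

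## III. Results from Complexity Theory

A *2-to-1 game* consists of finite sets $U,V$ and a probability distribution on constraints $(u,v,\pi)$. Here $u\in U$, $v\in V$, and $\pi:[2R]\to[R]$ takes each value exactly twice. A labeling $\ell$ maps $U$ to $[2R]$ and $V$ to $[R]$. It satisfies a constraint if $\pi(\ell(u))=\ell(v)$. The *value* of the game is the largest probability with which a labeling satisfies a random constraint.

**Theorem 3 (2-to-1 Games Theorem, imperfect completeness [11], [12]).** *For every $\eta>0$ there is an $R$ for which it is NP-hard to distinguish games of value at least $1-\eta$ from games of value at most $\eta$.*

A function on a finite product probability space has an orthogonal (Efron–Stein) decomposition $f=\sum_Z f_Z$, indexed by sets of coordinates. The *low-degree influence* of coordinate $r$ is
$$\mathrm{Inf}^{\le\nu}_r f=\sum_{Z\ni r,\ |Z|\le\nu}\mathbb E f_Z^2 .$$
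It is convex in $f$. If $f$ takes values in $[0,1]$, each influence is at most $1$ and their sum is at most $\nu$. If coordinates are merged in pairs, the degree-$\nu$ influence of a pair is at most the sum of the degree-$2\nu$ influences of its two members.

The next result is the qualitative form of Mossel's Gaussian bound.

**Theorem 4 ([15]).** *Let $\Pi$ be a distribution on $\Sigma\times\Sigma$, with $\Sigma$ finite. Suppose its marginals are equal and positive, and its support is a connected bipartite graph. For each $\rho>0$ there are $c,\tau>0$ and an integer $\nu$, all independent of $R$, with the following property. If $f:\Sigma^R\to[0,1]$ has $\mathbb Ef\ge\rho$ and $\mathrm{Inf}^{\le\nu}_rf\le\tau$ for all $r$, then*
$$\mathbb E_{(x,y)\sim\Pi^{\otimes R}}\,[f(x)f(y)]\ge c .$$

## IV. Main Result

Fix an integer $L\ge2$. Section IV-A shows that a problem about intervals on a directed graph is hard. Section IV-B converts the length of an interval into the exponent of a singular value, and then builds a plant.

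### A. Intervals on a graph

An *assignment* gives each vertex $g$ of a directed graph two integers $a_g,b_g\in\{0,\dots,L\}$. The vertex is *wide* if $b_g-a_g\ge2$, and *narrow* otherwise. An edge $(g,g')$ is *violated* if
$$a_{g'}<b_g-1. \tag{2}$$
An assignment is *pure* if every vertex has either $a_g=b_g$ or $(a_g,b_g)=(0,L)$.

We will describe pure assignments by symbols $x\in H=\{0,\dots,L\}$, where $x$ stands for $(a,b)=(x\bmod L,\ x)$. For $x,y\in H^2$, let
$$\mathrm{top}(x)=\max(x_1,x_2),\qquad \mathrm{bot}(y)=\min(y_1\bmod L,\ y_2\bmod L).$$
Call $(x,y)$ *allowed* if $\mathrm{bot}(y)\ge\mathrm{top}(x)-1$. In that case, an edge from either symbol of $x$ to either symbol of $y$ is not violated.

The first lemma shows that allowed pairs support a stationary chain, provided that high symbols are sufficiently rare.

**Lemma 5.** *Define a distribution $\mu$ on $H$ by $\mu(l)=2^{-3^l}$ for $1\le l\le L$, with the remaining mass at $0$. There is a rational distribution $\Pi$ on $H^2\times H^2$ whose marginals are both $\mu^{\otimes2}$ and whose support is the set of allowed pairs. This support is a connected bipartite graph.*

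*Proof.* For $2\le l\le L$,
$$\mu^{\otimes2}(\mathrm{top}\ge l)\le4\cdot2^{-3^l}<\mu(l-1)^2\le\mu^{\otimes2}(\mathrm{bot}\ge l-1). \tag{3}$$
Place a small positive rational mass on every allowed pair, and subtract its marginals from the two copies of $\mu^{\otimes2}$. The remainders are nonnegative and have equal total mass. Since (3) is strict, $\mathrm{top}-1$ under the first remainder is stochastically dominated by $\mathrm{bot}$ under the second. Their monotone coupling therefore uses only allowed pairs, and adding it gives $\Pi$.

For connectivity, $x=(0,0)$ is allowed with every $y$, and every $x$ is allowed with $y=(L-1,L-1)$. ∎

We now show that many intervals of length $L$ cannot be told apart from few intervals of length at least two. For a set of vertices or edges, $m(\cdot)$ denotes its total weight.

**Proposition 6.** *Consider a directed graph with nonnegative integer weights $m$ on its vertices and edges, and an integer $\kappa\ge1$, all written in unary. It is NP-hard to distinguish the following cases.*

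- *Yes: some pure assignment has $m(\text{narrow})+L\,m(\text{violated})<\kappa$.*
- *No: every assignment has $m(\text{narrow})+m(\text{violated})\ge\kappa$.*

*Proof.* We choose constants, construct a graph with fractional weights, treat the two cases, and finally round the weights.

*Constants.* Set $p=\mu(L)$ and $\rho=p/(4L)$. Apply Theorem 4 to $\Pi$ and $\rho$, with $\Sigma=H^2$, to obtain $c,\tau,\nu$. We may take $c$ rational. Put $\Lambda=2/(\rho c)$, and choose $\eta>0$ with
$$2\eta\Lambda L\le p/4,\qquad 16\nu\eta/\tau^2\le\rho/2. \tag{4}$$
Take a game from Theorem 3 with this $\eta$. All of these constants, including $R$, depend only on $L$.

*The graph.* The vertices are the pairs $(u,x)\in U\times H^{2R}$. The weight of $(u,x)$ is $\omega(u,x)=\Pr(u)\,\mu^{\otimes2R}(x)$.

For a constraint map $\pi$, let $x^\pi\in\Sigma^R$ have as its $r$th entry the two coordinates of $x$ in $\pi^{-1}(r)$, in increasing order of index. The map $x\mapsto x^\pi$ is a measure-preserving bijection. Draw a random edge as follows:

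1. Draw $v$ from its marginal in the game.
2. Given $v$, independently draw two constraints $(u,v,\pi)$ and $(u',v,\pi')$.
3. Draw $x,y$ so that $(x^\pi,y^{\pi'})\sim\Pi^{\otimes R}$, and output the edge from $(u,x)$ to $(u',y)$.

The weight of an edge is $\Lambda$ times its probability. Loops are permitted. The graph has polynomial size.

*Games of value at least $1-\eta$.* Take an optimal labeling $\ell$, and give $(u,x)$ the symbol $x_{\ell(u)}$. This assignment is pure, and its narrow vertices have weight $1-p$.

With probability at least $1-2\eta$, both constraints in step 2 are satisfied. The two relevant symbols then belong to the entries of $x^\pi$ and $y^{\pi'}$ with the same index $\ell(v)$. These entries form an allowed pair, so the edge is not violated. By (4), the quantity in the Yes case is at most
$$1-p+2\eta\Lambda L\le1-3p/4. \tag{5}$$

*Games of value at most $\eta$.* We claim that every vertex set $G$ with $\omega(G)\ge2\rho$ contains edges of total weight at least $1$.

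Let $F_u$ be the indicator of $\{x:(u,x)\in G\}$, and define $F_u^\pi$ by $F_u^\pi(x^\pi)=F_u(x)$. Let $f_v$ be the average of $F_u^\pi$ over constraints containing $v$. Call $v$ *influential* if $\mathrm{Inf}_r^{\le\nu}f_v>\tau$ for some $r$, and label it with one such $r$.

For an influential $v$, convexity shows that $\mathrm{Inf}_r^{\le\nu}F_u^\pi\ge\tau/2$ with conditional probability at least $\tau/2$. For such a constraint, some element of $\pi^{-1}(r)$ lies in the list
$$\{h\in[2R]:\ \mathrm{Inf}_h^{\le2\nu}F_u\ge\tau/4\}.$$
This list has at most $8\nu/\tau$ elements. Label each $u$ uniformly from its list, and choose all remaining labels arbitrarily. The expected probability of satisfying a constraint is at least
$$\Pr(v\text{ is influential})\cdot\frac{\tau^2}{16\nu}.$$
It is also at most $\eta$. By (4), $v$ is influential with probability at most $\rho/2$.

The average of $\mathbb Ef_v$ over $v$ equals $\omega(G)\ge2\rho$, so $\mathbb Ef_v\ge\rho$ with probability at least $\rho$. Hence Theorem 4 applies to $f_v$ with probability at least $\rho/2$. The edges inside $G$ therefore have weight
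$$\Lambda\,\mathbb E_v\,\mathbb E_{\Pi^{\otimes R}}[f_v(x)f_v(y)]\ge\Lambda\rho c/2=1,$$
which proves the claim.

Now consider any assignment. If its wide vertices have weight at most $p/2$, its narrow vertices have weight at least $1-p/2$. Otherwise, the wide vertices with some common value $b_g=b$ form a set $G$ of weight at least $p/(2L)=2\rho$. Every edge inside $G$ is violated, because its head has $a_{g'}\le b-2$. In either case, the quantity in the No case is at least
$$1-p/2. \tag{6}$$

*Rounding.* Let $E$ be the total number of vertices and edges, and let $Q=\lfloor4LE/p\rfloor+1$. Multiply every weight by $Q$ and round up. Set $\kappa=\lceil Q(1-p/2)\rceil$. Bound (5) becomes $Q(1-3p/4)+LE<\kappa$, while (6) gives an integer that is at least $\kappa$. ∎

### B. From intervals to plants

Fix $t\in(0,1/2]$. Let $\Gamma$ be the lower triangular matrix, with rows and columns indexed by $0,\dots,L$, given by
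$$\Gamma_{ij}=t^{\,i-j}\qquad(i\ge j).$$
It has norm at most $1/(1-t)\le2$. Write $\Gamma(a,b)$ for its submatrix with columns $0,\dots,a$ and rows $b,\dots,L$. We will use three properties:

- $\Gamma(a,a)$ has rank one.
- $\Gamma(0,L)$ is the scalar $t^L$.
- If $b-a\le1$, then $\Gamma(a,b)$ has an entry equal to $1$ or $t$.

All the submatrices with $a\le b$ have rank one, so an exact rank test cannot distinguish them. Their norms, however, are of order $t^{b-a}$.

An *owned matrix* is a matrix $W$ in which each row and each column is assigned to a station. There are two special stations: a *source*, which owns no rows, and a *sink*, which owns no columns. A set $T$ of stations is *separating* if it contains the source but not the sink. We let $W_T$ consist of the columns owned by $T$ and the rows owned by its complement.

**Lemma 7.** *Given an instance of Proposition 6 and a rational $t\in(0,1/2]$, one can construct in polynomial time an owned matrix $W$, with $\|W\|\le2$ and dimensions independent of $t$, such that:*

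1. *in the Yes case, $\sigma_\kappa(W_T)\le t^L$ for some separating $T$;*
2. *in the No case, $\sigma_\kappa(W_T)\ge t$ for every separating $T$.*

*Proof.* Besides the source and sink, introduce stations $\alpha_{g,l}$ and $\beta_{g,l}$ for each vertex $g$ and each $l\in[L]$. A *link* from one station to another is a block $[1]$ whose column is owned by the first and whose row is owned by the second. It is *crossed* if $T$ contains the first station but not the second.

Let $W$ be the direct sum of the following blocks.

- For each vertex $g$, take $m(g)$ copies of $\Gamma$. The source owns column $0$ and the sink owns row $L$. For $l\in[L]$, station $\alpha_{g,l}$ owns column $l$, and $\beta_{g,l}$ owns row $l-1$.
- For each vertex $g$ and $1\le l<L$, take $\kappa$ links from $\alpha_{g,l+1}$ to $\alpha_{g,l}$, and $\kappa$ links from $\beta_{g,l+1}$ to $\beta_{g,l}$.
- For each edge $e=(g,g')$ and $1\le l<L$, take $m(e)$ links from $\beta_{g,l+1}$ to $\alpha_{g',l}$.

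Then $\|W\|\le2$. The nonzero singular values of $W_T$ are those of the surviving parts of its blocks, and each crossed link contributes a $1$.

If $T$ crosses a link of the second kind, then $\sigma_\kappa(W_T)\ge1$. The other separating sets correspond bijectively to assignments, through
$$\alpha_{g,l}\in T\iff l\le a_g,\qquad \beta_{g,l}\in T\iff l\le b_g .$$
For such a set, each copy of $\Gamma$ belonging to $g$ contributes $\Gamma(a_g,b_g)$. The links of an edge $(g,g')$ with index $l$ are crossed exactly when $a_{g'}<l\le b_g-1$. By (2), a violated edge $e$ contributes between $m(e)$ and $L\,m(e)$ unit singular values, and any other edge contributes none.

In the Yes case, the given pure assignment produces at most $m(\text{narrow})+L\,m(\text{violated})<\kappa$ singular values greater than $t^L$. In the No case, every assignment produces at least $m(\text{narrow})+m(\text{violated})\ge\kappa$ singular values that are at least $t$. ∎

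The next lemma realizes an owned matrix by a bank of integrators, losing only an absolute constant.

**Lemma 8.** *Let $W$ be a rational owned matrix with $\|W\|\le2$, let $\kappa\ge1$ be given in unary, and let $s$ be the minimum of $\sigma_\kappa(W_T)$ over separating $T$. One can construct in polynomial time a normalized plant with $A=0$ and $D=0$, and a block diagonal structure, such that:*

1. *a real perturbation of $C$ of norm at most $s$ makes $0$ a fixed mode;*
2. *$d\ge\min(1,s)/18$.*

*Proof.* The state consists of a vector $\xi$, with one coordinate for each column of $W$, and $\kappa$ additional coordinates. The stations are those of $W$, with the following inputs and outputs.

- The sink has one input driving each state coordinate. Every other station has one input driving $\xi_j$ for each column $j$ that it owns. All of these gains equal $1$.
- The source measures the entire state. Every other station measures $(W\xi)_i$ for each row $i$ that it owns, and $\xi_j$ for each column $j$ that it owns.

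Thus $\|B\|\le\sqrt2$ and $\|C\|\le\sqrt6$. We normalize at the end.

The nonzero singular values of $M_T(0)$ are those of $B_T$ together with those of $C_{T^c}$. If $T$ contains the sink or omits the source, one of these matrices contains $\mathrm{Id}_n$, and so $\sigma_n(M_T(0))\ge1$.

Suppose that $T$ is separating. Let it own $n_1$ columns of $W$, and let its complement own $n_2$, so that $n=n_1+n_2+\kappa$. Then $B_T$ consists of $n_1$ orthonormal columns. Up to permutations and zero columns,
$$C_{T^c}=\begin{bmatrix}W_T&W'\\0&\mathrm{Id}_{n_2}\end{bmatrix}
=\begin{bmatrix}\mathrm{Id}&W'\\0&\mathrm{Id}\end{bmatrix}
\begin{bmatrix}W_T&0\\0&\mathrm{Id}_{n_2}\end{bmatrix}, \tag{7}$$
where $W'$ is a submatrix of $W$.

For part 1, take a minimizing $T$. Replace $W_T$ inside $C$ by a best real approximation of rank at most $\kappa-1$. This perturbation has norm $s$ and leaves $M_T(0)$ with rank at most $n-1$. By Lemma 2, $0$ is then a fixed mode.

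For part 2, the inverse of the first factor in (7) has norm at most $3$. Hence $C_{T^c}$ has at least $n_2+\kappa$ singular values that are at least $s_0=\min(1,s)/3$. It follows that $\sigma_n(M_T(0))\ge s_0$ for every $T$. The matrix $M_T(\lambda)$ contains $-\lambda\,\mathrm{Id}_n$ and differs from $M_T(0)$ by $|\lambda|$ in norm. Therefore
$$\sigma_n(M_T(\lambda))\ge\max(|\lambda|,\ s_0-|\lambda|)\ge s_0/2 .$$
Finally, divide $B$ and $C$ by $3$. This normalizes the plant and divides both bounds by $3$. ∎

We can now state the main result.

**Theorem 9.** *Fix an integer $L\ge2$. There is a polynomial-time algorithm that takes a Boolean formula and a rational $t\in(0,1/2]$, and returns a normalized plant $\dot x=Bu$, $y=Cx$ with a block diagonal structure. The dimensions do not depend on $t$, and:*

1. *if the formula is satisfiable, a real perturbation of $C$ of norm at most $t^L$ makes $0$ a fixed mode;*
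2.  *otherwise, no complex perturbation of $(A,B,C,D)$ of norm less than $t/18$ creates any fixed mode.*

*In particular, for every fixed $\epsilon>0$, it is NP-hard to distinguish normalized plants with $d_+\le\epsilon$ from those with $d\ge1/36$.*

*Proof.* Combine Proposition 6 with Lemmas 7 and 8. For the last statement, take $t=1/2$ and choose $L$ with $2^{-L}\le\epsilon$. ∎

The perturbation in the first case is real and changes only $C$, while the second case excludes all complex perturbations. The following consequences therefore hold equally for $d$, for $d_+$, and for their versions with real perturbations.

**Corollary 10.** *Unless P = NP, no rational-valued function $f$ of normalized plants and their structures that is computable in polynomial time has either of the following properties.*

1. *$\phi(d)\le f\le\psi(d)$, where $\phi,\psi$ are nondecreasing and independent of the dimension, $\phi(x)>0$ for $x>0$, and $\psi(x)\to0$ as $x\to0$.*
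2. *$2^{-N^q}d^{\,q}\le f\le d$ for some fixed integer $q\ge1$, even if this is required only for plants with $A=0$, $D=0$ and scalar stations.*

*Proof.* For part 1, choose $\epsilon$ with $\psi(\epsilon)<\phi(1/36)$, and compare $f$ with a rational number between these two values.

For part 2, take $L=q+1$, and let $N_0$ be the dimension $N$ of the plant in Theorem 9. Replace each admissible pair by a scalar station, repeating columns of $B$ and rows of $C$. Each is repeated at most $N_0$ times. The norms of the plant and of the perturbation in the first case thus grow by at most $\sqrt{N_0}$. Every cut matrix of the new plant contains a cut matrix of the old one, so the lower bound in the second case persists.

Divide the new plant by $N_0$, and let $N$ be its dimension. It is normalized, and the two cases give $d\le t^{q+1}$ and $d\ge t/(18N_0)$, respectively. Choose
$$t=\tfrac12\,2^{-N^q}(18N_0)^{-q},$$
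which has polynomial bit length. Then $f\le t^{q+1}$ in the first case and $f\ge2t^{q+1}$ in the second. ∎

**Remark 11.** Unless NP = coNP, the plants with $d\ge1/36$ cannot all have polynomial-size, efficiently checkable certificates that $d>\epsilon$. This applies in particular to rational LMI and sum-of-squares certificates.

**Remark 12.** The case $L=2$ does not need Section III. Take an undirected graph on $v$ vertices and a target size $v_0\le v$ for an independent set. Orient each edge both ways, give vertices weight $1$, and give edges weight $\kappa=v-v_0+1$. Assigning $(0,2)$ to an independent set and $(1,1)$ elsewhere violates no edge, whereas two adjacent wide vertices always violate one. This proves Proposition 6 for $L=2$, and hence the case $q=1$ of Corollary 10.

## V. Algorithm and Example

The plants of Theorem 9 have many modes at one frequency. We now show that the distance can be approximated when few modes are close to any one frequency. The structure $\mathcal S$ is arbitrary in this section.

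Let $\Omega=\mathbb C$ when estimating $d$, and let $\Omega$ be the closed right half-plane when estimating $d_+$. Write $d_\Omega$ for the corresponding distance. We assume, for some $1\le k\le n$ and $0<\gamma\le1$, that
$$A-\lambda\,\mathrm{Id}\ \text{ has at most $k$ singular values below $\gamma$, for each }\lambda\in\Omega. \tag{8}$$
For example, suppose that $A$ is diagonalized by a matrix of condition number $\chi$. If every open disc of radius $r\le1$ centered in $\Omega$ contains at most $k$ eigenvalues, counted with multiplicity, then (8) holds with $\gamma=r/\chi$.

A matrix of low numerical rank is approximated well by pivoting on a submatrix of large determinant. This is the maximal volume principle of [19]. Under (8), only $O(k)$ indices of the pivot must be guessed, and the cut can then be recovered by 2-SAT.

A *pivot* is a pair $(X,Y)$ of row and column sets of $M$, with $|X|=|Y|\le n-1$, each containing at least $n-k$ state indices. There are $N^{O(k)}$ pivots. The empty matrix has determinant $1$.

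---

**Algorithm 1.** Input: $P$, $\mathcal S$, $k$, and a rational threshold $\theta\in(0,1]$.

For each pivot $(X,Y)$:

1. Call a pair consisting of a row $i\notin X$ and a column $j\notin Y$ *large* at $\lambda$ if
$$|\det M(\lambda)[X\cup\{i\},Y\cup\{j\}]|>\theta\,|\det M(\lambda)[X,Y]|.$$
2. List all patterns of large pairs that occur for $\lambda\in\Omega$ with $|\lambda|\le2$ and $\det M(\lambda)[X,Y]\ne0$. Keep one value of $\lambda$ for each pattern.
3. For each pattern, seek a cut whose matrix contains $X$ and $Y$ and contains no large pair. If there is one, return it together with $\lambda$.

If no cut is found, return FAR.

---

**Theorem 13.** *For a normalized plant satisfying (8), Algorithm 1 runs in time $N^{O(k)}$ times a polynomial in the input length. If it returns a cut, then*
$$d_\Omega\le\sigma_n(M_{I,J}(\lambda))\le N\theta .$$
*If it returns FAR, then*
$$d_\Omega\ge\frac{\gamma^2\theta}{17n^2k^3}.$$

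*Proof.* Step 2 concerns the signs of $O(N^2)$ polynomials of degree $O(n)$ in the two variables $\Re\lambda$ and $\Im\lambda$. Their realizable sign patterns, with algebraic sample points, can be computed in polynomial time [20].

For step 3, use one Boolean variable for the inclusion of each row or column. The state indices and the pivot must be included. Each admissible pair must have at least one member included, and each large pair must have at least one excluded. This is an instance of 2-SAT, which proves the time bound.

If a cut is returned, every entry of the Schur complement of the pivot in $M_{I,J}(\lambda)$ has modulus at most $\theta$. Subtracting that complement is a perturbation of norm at most $N\theta$, and it leaves a matrix of rank $|X|<n$.

Suppose that FAR is returned. Take $\lambda$ and a cut attaining $d_\Omega$. Every cut matrix has $\sigma_n\ge|\lambda|-1$ at $\lambda$ and $\sigma_n\le1$ at the origin. Hence $|\lambda|\le2$ and $\|M(\lambda)\|\le3$.

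We use the following column selection bound [21]: from a matrix with $n$ columns, one can select $r$ columns while reducing $\sigma_r$ by a factor of at most $\sqrt{r(n-r)+1}$. Apply it with $r=n-k$, first to the columns of $A-\lambda\,\mathrm{Id}$ and then to the rows. By (8), we obtain a square submatrix $A_0$ of size $n-k$ with
$$\|A_0^{-1}\|\le nk/\gamma .$$
If $k=n$, take $A_0$ to be empty.

Among the square submatrices of $M_{I,J}(\lambda)$ that contain $A_0$ and have size at most $n$, choose $Z$ to maximize
$$|\det Z|\ \theta^{-\operatorname{size}(Z)}.$$
If $Z$ had size below $n$, it would be a pivot for which this cut has no large pair, and the algorithm would have returned a cut. Thus $Z$ has size $n$.

Let $Z'$ be the $k\times k$ Schur complement of $A_0$ in $Z$. Up to sign, each entry of $Z'^{-1}$ is the determinant of a submatrix of size $n-1$ containing $A_0$, divided by $\det Z$. By maximality, it has modulus at most $1/\theta$. Therefore $\|Z'^{-1}\|\le k/\theta$, and block inversion gives
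$$\|Z^{-1}\|\le\|A_0^{-1}\|+\big(1+3\|A_0^{-1}\|\big)^2\,\|Z'^{-1}\|\le\frac{17n^2k^3}{\gamma^2\theta}.$$
The result follows from $d_\Omega\ge\sigma_n(Z)$. ∎

When $d_\Omega>0$, we can try $\theta=1,1/2,1/4,\dots$ until FAR is returned. This determines $d_\Omega$ within a factor of $34Nn^2k^3/\gamma^2$, using $O(\log(2N/d_\Omega))$ calls. Each returned cut also exhibits a nearby complex plant with a fixed mode.

**Example 14.** Consider three scalar stations and the plant
$$\dot x=\tfrac12u_1,\qquad y_1=\delta u_2,\qquad y_2=\tfrac12u_3,\qquad y_3=\tfrac12x,$$
where $0<\delta<1/2$. Its distances to uncontrollability and to unobservability both equal $1/2$.

Here $n=k=1$, and the only pivot is empty. For $\delta\le\theta<1/2$, the large pairs at $\lambda=0$ are the three entries equal to $1/2$. The clauses exclude $y_3$ and so include $u_3$. They then exclude $y_2$ and include $u_2$. They also exclude $u_1$ and include $y_1$.

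The only nonzero entry of the resulting cut matrix is $\delta$. Every other cut contains an entry $1/2$, so $d=\delta$. The cut identifies the weak step in the path by which station 3 relays its measurement to station 1.

## VI. Conclusion

Fixed modes can be detected efficiently, but deciding whether a plant is close to having one is NP-hard. For block diagonal structures, this holds with any constant tolerance on one side and distance $1/36$ on the other. For scalar stations, it holds up to any fixed power and exponential factor. Unless P = NP, an efficient measure with either guarantee must therefore restrict the class of plants. Condition (8), with $k$ fixed, is a restriction under which the distance can be estimated for every information structure, within a factor polynomial in $N$ and $1/\gamma$.

Our hardness proof keeps the exponent $L$ constant. We have not determined how quickly it may grow with the dimension before the problem becomes tractable.
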